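\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
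\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the necessity of moment conditions in kernel-based\\ regression and pairwise learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract~} It is shown that support vector machines with Lipschitz losses cannot do without a first moment of the output, although shifting the loss makes them well defined and risk consistent for all distributions. If the input space has dimension at least three, then for every continuous universal kernel and every moment condition weaker than $\E|Y|<\infty$, a generic distribution satisfying that condition makes the estimator tend to infinity in probability along a subsequence. Regularized pairwise learning diverges in the same way on a set of pairs of positive probability. The lower dimensions behave differently. In dimension two no continuous kernel gives a consistent support vector machine for all distributions, but for each $p>0$ there is one for which a $p$-th moment suffices. In dimension one there is a continuous kernel which needs no moment at all.

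\section{Introduction}

Christmann and Steinwart (2007, 2008) proved that support vector machines (SVMs) for regression with a convex Lipschitz loss are consistent whenever $\E|Y|<\infty$. Christmann, Van Messem and Steinwart (2009) passed to the shifted loss and obtained existence, risk consistency and robustness without this condition. Hable and Christmann (2011) added qualitative robustness for continuous kernels. The programme was carried over to pairwise learning by Christmann and Zhou (2016), and to prediction functions $f(x,x')$ of two arguments by Gensler and Christmann (2020), whose paper is our starting point.

These results suggest that a bounded continuous kernel and a Lipschitz loss make moment conditions superfluous. However, they leave a basic question open: \emph{does the estimator still approach the function it is meant to estimate?} The robustness theorems keep the regularization parameter fixed, so they do not concern this function. Risk consistency does let the parameter tend to zero. But if $Y=g(X)$ with $g$ not integrable, the shifted Bayes risk is $-\infty$, and a sequence of predictors can approach this value while being wrong on most of the input space. There is no statistical obstacle, since nearest neighbour methods estimate conditional quantiles consistently without any moments (Stone 1977).

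In this article we answer the question. The table shows which moments of $Y$ are needed for SVMs on $[0,1]^d$ to converge in probability, if one may choose the best continuous kernel.
\begin{center}
\begin{tabular}{ll}
\hline
$d=1$ & no moment is needed\\
$d=2$ & some tail condition is needed, but any moment of order $p>0$ can be made to suffice\\
$d\ge3$ & the first moment suffices, and no weaker moment condition does\\
\hline
\end{tabular}
\end{center}
The negative statements use nothing about the kernel except continuity and the usual denseness assumption, and they hold even without noise. For $d\ge 3$ the first moment is also needed in pairwise learning. We prove this for ranking losses with product kernels, and for two-sample ranking losses with arbitrary continuous kernels on pairs. For the Gaussian kernel it is needed in every dimension.

The closest earlier work known to us is K\"ohler (2024), who showed that risk consistency for a shifted loss does not imply convergence in $L_1$. His counterexamples are specially chosen sequences of predictors, and their Bayes function is integrable. Here it is the estimator itself that fails, and it fails in probability. Christmann et al.\ (2009) also pass from risk consistency to convergence in probability for the shifted pinball loss. Our results show that this conclusion cannot hold for all distributions. Recent work with the shifted pinball loss assumes an integrable conditional quantile (Leroux, Dombry and Sabourin 2026). For the pairwise pinball loss we refer to Th\'er\'ezien et al.\ (2026).

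The failure is a leverage effect, as known from linear $L_1$ regression (Ellis and Morgenthaler 1992). Suppose most inputs lie in a slab of width $r$. Then outliers of mass about $r$ and height about $J/r$ can tilt the fit by $J$ across the slab. As $r\to0$, their contribution to any moment below the first vanishes. One might expect a rough kernel to absorb the tilt locally. We show that in dimension three no continuous kernel can, because the Radon transform gains a full derivative there (Natterer 1986). In dimension two it gains half a derivative, and we use the Parseval identity for ridgelets (Cand\`es 1999). The positive results test the optimality condition with a monotone function of the error, in the manner of Brezis and Strauss (1973).

Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. Known tools are collected in Appendix~\ref{app:1}, and the proofs are in Appendix~\ref{app:2}.

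\section{Mathematical prerequisites}\label{sec:pre}

Let $\X=[0,1]^d$ and $\Y=\R$, and let $\M_1(\cdot)$ denote the Borel probability measures on a space. We treat SVMs ($m=1$) and regularized pairwise learning ($m=2$) together. A point of $(\X\times\Y)^m$ is written $w=(x,y)$ or $w=(x,y,x',y')$, and its input part is $z=x$ or $z=(x,x')$.

\begin{definition}
A \textbf{loss} is a measurable function $L:(\X\times\Y)^m\times\R\to[0,\infty)$ which is convex and Lipschitz continuous in its last argument, with a Lipschitz constant $|L|_1$ independent of $w$. The \textbf{shifted loss} is $L^*(w,t):=L(w,t)-L(w,0)$.
\end{definition}

\begin{example}\label{ex:loss}
Let $\rho:\R\to[0,\infty)$ be convex and Lipschitz continuous, and let it vanish exactly at $0$. The absolute value and the pinball, Huber and logistic functions qualify. We consider
\begin{enumerate}[(a)]
\item the \textbf{regression loss} $\rho(y-t)$,
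\item the \textbf{ranking loss} $\rho(y-y'-t)$, with $\rho$ even,
\item the \textbf{two-sample ranking loss} $\mathbf 1\{x_1<\frac12<x_1'\}\,\rho(y-y'-t)$, which only compares objects from two different groups. Here $x_1$ is the first coordinate of $x$.
\end{enumerate}
We put $\Delta(w):=y$ in (a) and $\Delta(w):=y-y'$ in (b) and (c).
\end{example}

\begin{definition}
Let $k$ be a kernel on $\X^m$ with reproducing kernel Hilbert space (RKHS) $\HH$ and feature map $\Phi(z):=k(\cdot,z)$. We call $k$ \textbf{admissible} if it is bounded and measurable and $\HH$ is separable and dense in $L_1(\mu)$ for all $\mu\in\M_1(\X^m)$. We call $k$ \textbf{smooth} if $\Phi:\X^m\to\HH$ is continuously differentiable.
\end{definition}

For a continuous admissible kernel, no nonzero signed measure $\sigma$ annihilates $\HH$, as one sees by taking $\mu$ proportional to $|\sigma|$. The span of the functions $\Phi(z)$ is therefore dense in $C(\X^m)$, that is, the kernel is universal. Gaussian kernels and Mat\'ern kernels of smoothness $\nu>1$ are admissible and smooth.

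For $\PP\in\M_1(\X\times\Y)$ and $\lambda>0$ let
\[
f_{\PP,\lambda}:=\operatorname*{arg\,min}_{f\in\HH}\ \int L^*(w,f(z))\dd\PP^m(w)+\lambda\norm f_\HH^2 .
\]
The estimator is $f_n:=f_{\DD_n,\lambda_n}$, where $\DD_n$ is the empirical measure of $n$ independent observations from $\PP$.

\begin{ass}\label{ass}
Throughout, $(\lambda_n)\subset(0,\infty)$ is an arbitrary fixed sequence with $\lambda_n\to0$ and $\lambda_n^2n\to\infty$.
\end{ass}

Admissibility and Assumption~\ref{ass} are the hypotheses of the risk consistency theorem of Gensler and Christmann (2020, Theorem 3.1).

\begin{definition}
Let $\mathcal C(z,t):=\int L^*(w,t)\,\PP^m(\mathrm dw\,|\,z)$ be the conditional risk, which is always finite. A measurable $f^*:\X^m\to\R$ is a \textbf{Bayes function} if $f^*(z)$ minimizes $\mathcal C(z,\cdot)$ for $\PP_X^m$-almost all $z$. Let $Z\sim\PP_X^m$ be independent of the data.
\begin{enumerate}[(a)]
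\item The estimator is \textbf{consistent} at $\PP$ if $\mathcal C(Z,f_n(Z))-\mathcal C(Z,f^*(Z))\to0$ in probability.
\item It \textbf{diverges} on a set $E\subset\X^m$ of positive probability if, along some subsequence, $|f_n(Z)|\to\infty$ in probability conditionally on $Z\in E$.
\item $\PP$ is \textbf{noise-free} if $Y=g(X)$ almost surely for a measurable $g$.
\end{enumerate}
\end{definition}

If the minimizer of $\mathcal C(z,\cdot)$ is almost surely unique, then by convexity (a) just says that $f_n(Z)\to f^*(Z)$ in probability.

\begin{lemma}\label{lem:bayes}
For the losses of Example~\ref{ex:loss}, every $\PP$ has a Bayes function $f^*$. It can be chosen such that $\E|Y|^p<\infty$ implies $\E|f^*(Z)|^p<\infty$ for each $p>0$.
\end{lemma}

\begin{definition}
A \textbf{sublinear weight} is a continuous $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(t)/t\to0$ as $t\to\infty$. We set $\M_\varphi:=\{\PP\in\M_1(\X\times\Y):\E_\PP\,\varphi(|Y|)<\infty\}$.
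\end{definition}

For example, with $\varphi(t)=t/\log(e+t)$ every $\PP\in\M_\varphi$ has all moments of order $p<1$. The map $\PP\mapsto(1+\varphi(|y|))\PP$ identifies $\M_\varphi$ with the weakly closed set of finite measures that give $1/(1+\varphi(|y|))$ the integral $1$. We equip $\M_\varphi$ with the resulting topology. It is Polish, it is at least as fine as the weak topology, and the finitely supported measures are dense in it. For $\varphi=0$ we get $\M_1(\X\times\Y)$ with the weak topology. A set is \textbf{residual} if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

\section{Main Results}\label{sec:main}

Our first theorem says that divergence is the typical behaviour once the first moment is given up.

\begin{theorem}[Divergence of SVMs]\label{thm:svm}
Let $L$ be a regression loss and let $\kappa$ be a continuous admissible kernel on $\X$. Assume one of the following.
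\begin{enumerate}[(i)]
\item $d\ge3$ or $\kappa$ is smooth, and $\varphi$ is any sublinear weight.
\item $d=2$ and $\varphi=0$.
\end{enumerate}
Then the noise-free distributions at which the SVM with kernel $\kappa$ diverges on all of $\X$ form a residual subset of $\M_\varphi$.
\end{theorem}

\begin{remark}
By restriction, such distributions exist on every input space that contains a homeomorphic copy of the cube. Continuous kernels which are not admissible fail even for bounded $Y$. Indeed, some signed measure $\sigma=\sigma^+-\sigma^-\neq0$ then annihilates the RKHS. Let $\PP$ be proportional to $\sigma^+\otimes\delta_1/\rho'(1)+\sigma^-\otimes\delta_{-1}/|\rho'(-1)|$, with one-sided derivatives. Then $\PP$ is noise-free with $|Y|=1$, and $f_{\PP,\lambda}=0$ for all $\lambda$.
\end{remark}

In pairwise learning the inputs $(X,X')$ must follow a product measure, and one outlier affects all pairs that contain it. The first moment is needed nevertheless.

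\begin{theorem}[Divergence in pairwise learning]\label{thm:pair}
\leavevmode
\begin{enumerate}[(i)]
\item Let $L$ be a ranking loss and $k((x,x'),(\tilde x,\tilde x'))=\kappa(x,\tilde x)\kappa(x',\tilde x')$, with $\kappa$ and $\varphi$ as in Theorem~\ref{thm:svm}(i). Then there is a noise-free $\PP\in\M_\varphi$ at which the estimator diverges on a set of pairs of probability $2/9$.
\item Let $L$ be a two-sample ranking loss and let $k$ be any continuous admissible kernel on $\X^2$. Assume that $d\ge3$ or $k$ is smooth, and let $\varphi$ be any sublinear weight. Alternatively, assume that $d=2$ and $\varphi=0$. Then there is a noise-free $\PP\in\M_\varphi$ at which the estimator diverges on $\{x_1<\frac12<x_1'\}$, and this set has probability $1/4$.
\end{enumerate}
In both cases the estimator is not consistent at $\PP$.
\end{theorem}

Part (i) includes the Gaussian kernel on $\X^2$ for every $d\ge1$. The next theorem shows that the assumptions on the weight, the dimension and the continuity in Theorem~\ref{thm:svm} are all needed. Its first part is essentially known from the papers cited in the introduction and is included for completeness.

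\begin{theorem}[Consistency]\label{thm:pos}
Let $m\in\{1,2\}$, let $L$ be any loss, and let $\PP$ have a Bayes function $f^*$. The estimator is consistent at $\PP$ in each of the following cases.
\begin{enumerate}[(i)]
\item $k$ is admissible and $\E|f^*(Z)|<\infty$.
\item $md=2$, $\E|f^*(Z)|^p<\infty$ for some $p\in(0,1)$, and $k$ is the continuous admissible kernel
\[
k_s(z,\tilde z):=\int_{\R^2}\frac{\cos(\xi\cdot(z-\tilde z))}{1+|\xi|^{2s}}\dd\xi ,\qquad 1<s\le s(p).
\]
Here $s(p)>1$ depends only on $p$.
\item $k(z,\tilde z)=\exp(-|e(z)-e(\tilde z)|)$ for a Borel injection $e:\X^m\to[0,1]$. No moment is required. This kernel is admissible, and it is continuous if $md=1$ and $e$ is the identity.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:bayes}, these theorems give the table from the introduction. The case $p=0$ stands for no condition on $\PP$.

\begin{corollary}[Exact moment thresholds]\label{cor}
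Fix a regression loss and $p\ge0$. There is a continuous admissible kernel on $[0,1]^d$ whose SVM is consistent at every $\PP$ with $\E|Y|^p<\infty$ if and only if
\[
d=1,\qquad\text{or}\qquad d=2\ \text{ and }\ p>0,\qquad\text{or}\qquad d\ge3\ \text{ and }\ p\ge1 .
\]
For a two-sample ranking loss and $d\ge3$, such a kernel on $\X^2$ exists if and only if $p\ge1$. For both ranking losses and $d=1$, it exists for every $p>0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

Shifting the loss deals with heavy-tailed noise around an integrable target, by Theorem~\ref{thm:pos}(i). It does not deal with a heavy-tailed target, and from dimension three on no continuous kernel repairs this. The risk consistency theorems are not contradicted, because our distributions have shifted Bayes risk $-\infty$. The kernels of Theorem~\ref{thm:pos}(iii), obtained for instance by interleaving binary digits, show that continuity is the obstruction. We do not propose them for practical use.

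The results also bear on the conflict between consistency and qualitative robustness for $\lambda_n\to0$ (Hable and Christmann 2011). Take $\PP$ from Theorem~\ref{thm:svm} and clip $Y$ at a high level. This keeps $\PP_X$, changes $\PP$ arbitrarily little in total variation, and restores consistency. So the conflict persists for total variation neighbourhoods, even if estimators are only compared in probability.

Several questions remain open. Our kernel is fixed and $(\lambda_n)$ is deterministic, so data-driven parameters and shrinking bandwidths are not covered. We make no claim that the bad input distributions have a Lebesgue density. In pairwise learning we do not know the exact threshold for $d=2$, whether $p=0$ is attainable with a continuous kernel for $d=1$, or whether Theorem~\ref{thm:pair}(i) extends to all continuous kernels on $\X^2$ for $d\ge3$.

\appendix
\section{Appendix}

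Multiplying $k$ or $L$ by a positive constant amounts to multiplying $(\lambda_n)$ by a constant. We therefore assume from now on that $\sup_zk(z,z)=1$ and $|L|_1\le1$. In particular $\norm f_\infty\le\norm f_\HH$ and $\rho(t)\le|t|$.

\subsection{Important definitions, theorems and lemmas}\label{app:1}

The following theorem is due to Christmann et al.\ (2009, Theorem 7) for $m=1$ and to Gensler and Christmann (2020, Theorem 2.22) for $m=2$.

\begin{theorem}[Representer theorem]\label{thm:rep}
Let $k$ be admissible. Then $f_{\PP,\lambda}$ exists and is unique. There is a measurable $h$ with $h(w)\in\partial L(w,f_{\PP,\lambda}(z))$ and $|h|\le1$ such that, for all $\QQ\in\M_1(\X\times\Y)$,
\[
2\lambda f_{\PP,\lambda}=-\int h\Phi\dd\PP^m,\qquad
\norm{f_{\PP,\lambda}-f_{\QQ,\lambda}}_\HH\le\frac1\lambda\Big\lVert\int h\Phi\dd(\PP^m-\QQ^m)\Big\rVert_\HH .
\]
\end{theorem}

We need two standard consequences. For $m=1$ the second is due to Hable and Christmann (2011).

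\begin{lemma}\label{lem:basic}
Let $k$ be admissible.
\begin{enumerate}[(i)]
\item For every $\PP$, $\norm{f_n-f_{\PP,\lambda_n}}_\HH\to0$ in probability.
\item If $k$ and $L$ are continuous, then $\PP\mapsto f_{\PP,\lambda}$ is continuous from the weak topology to the norm topology.
\end{enumerate}
\end{lemma}

We also use the fixed point theorems of Brouwer and Kakutani, Sard's theorem for $C^1$ functions of one variable, and the following facts.
\begin{enumerate}[(F1)]
\item A continuous surjection between compact metric spaces has a Borel right inverse. This follows from the selection theorem of Kuratowski and Ryll-Nardzewski.
\item The Hardy--Littlewood maximal operator $\mathsf M$ is bounded on $L_2(\R)$. If $\chi\ge0$ is even and nonincreasing on $(0,\infty)$, then $\chi*|g|\le\norm\chi_1\,\mathsf Mg$ (Stein 1970, Chapters I and III).
\item Let $T$ be smooth with $T(0)=0$, and let $s>1$. Then $u\mapsto T\circ u$ maps bounded subsets of the Sobolev space $H^s(\R^2)\subset L_\infty(\R^2)$ to bounded subsets of it (Bahouri, Chemin and Danchin 2011, Theorem 2.87).
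\end{enumerate}

\subsection{Proofs}\label{app:2}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Where the indicator in Example~\ref{ex:loss}(c) vanishes, put $f^*=0$. Elsewhere let $c:=\min\{\rho(1),\rho(-1)\}\in(0,1]$ and $\pi(t):=\PP^m(|\Delta|>|t|-1\,|\,z)$. For $t>1$ the one-sided derivatives of $\mathcal C(z,\cdot)$ at $t$ are at least $c-2\pi(t)$, and for $t<-1$ they are at most $-c+2\pi(t)$. Hence the minimizers form a nonempty compact interval. Its left endpoint $f^*(z)$ is measurable, since $f^*(z)\le t$ if and only if the right derivative at $t$ is nonnegative. If $|f^*(z)|>1$, then $\pi(f^*(z))\ge c/2$, and Markov's inequality gives $(|f^*(z)|-1)^p\le(2/c)\,\E(|\Delta|^p\,|\,z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) For $m=2$, $\int h\Phi\dd(\DD_n^2-\PP^2)$ is the average of $n^2$ terms of norm at most $2$. The inner product of two terms has mean zero if their four indices are distinct, and at most $6n^3$ quadruples are not of this kind. Theorem~\ref{thm:rep} gives $\E\norm{f_n-f_{\PP,\lambda_n}}_\HH^2\le24/(\lambda_n^2n)$. For $m=1$ the terms are independent and centred, and the same bound holds.

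(ii) All minimizers lie in the ball of radius $1/(2\lambda)$ in $\HH$, which is relatively compact in $C(\X^m)$ by the Arzel\`a--Ascoli theorem. The functions $w\mapsto L^*(w,f(z))$ with $f$ in this ball are therefore a totally bounded set of bounded continuous functions. If $\PP_l\to\PP$ weakly, then $\PP_l^m\to\PP^m$ weakly, so the largest difference $\delta_l$ between the two risks on the ball tends to $0$. Strong convexity gives $\lambda\norm{f_{\PP_l,\lambda}-f_{\PP,\lambda}}_\HH^2\le2\delta_l$.
\end{proof}

The negative results rest on the next lemma. It finds thin sets on which a function $a$ is small, while no function close to $a$ in the RKHS is much smaller.

\begin{lemma}\label{lem:thin}
Let $\kappa$ be a continuous admissible kernel on $\X$ with RKHS $\HH_\kappa$. Let $U_1,\dots,U_N\subset\X$ be nonempty and open, and let $x_*\in\X$. For $C\ge1$ call $(r,\gamma)\in(0,1]^2$ \emph{$C$-good} if there are nonempty finite sets $F_j\subset U_j$ and a finite sum $a=\sum_ic_i\kappa(\cdot,\xi_i)$ with $\sum_i|c_i|\le C$ and $a(x_*)=0$ such that, for all $j$,
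\begin{equation}\label{eq:good}
\max_{F_j}|a|\le Cr,\qquad\max_{F_j}|u|\ge r/C\quad\text{whenever }\norm{u-a}_{\HH_\kappa}\le\gamma .
\end{equation}
\begin{enumerate}[(i)]
\item If $d\ge3$ or $\kappa$ is smooth, there is a $C$ such that $(r,1/C)$ is $C$-good for all $r\le1/C$.
\item If $d=2$, there is a $C$ for which there are $C$-good pairs with $r/\gamma^2$ arbitrarily small.
\end{enumerate}
\end{lemma}

\begin{proof}
Balls of $\HH_\kappa$ are equicontinuous. It therefore suffices to find compact sets $F_j$, because we can then pass to fine finite subsets and double $C$.

\emph{Step 1: coordinates from the RKHS.} Let $\ell=1$ for the smooth case of (i), $\ell=3$ for the case $d\ge3$, and $\ell=2$ for (ii). Choose affine injections $\iota_j:[-2,2]^\ell\to U_j\setminus\{x_*\}$ with pairwise disjoint images $\Sigma_j$. By universality there are finite combinations $v_0,\dots,v_\ell$ of kernel sections such that $\Psi:=(v_1,\dots,v_\ell)/v_0$ satisfies
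\[
\tfrac12\le v_0\le2\ \text{ on }\Sigma_j,\qquad|\Psi(\iota_j(b))-b|\le1\quad\text{for all }j\text{ and }b\in[-2,2]^\ell .
\]
We may also require $v_i(x_*)=0$: approximate targets that vanish at $x_*$, and subtract small multiples of $\kappa(\cdot,x_*)$.

Let $\mathbb B$ be the closed unit ball of $\R^\ell$. For $\zeta\in\mathbb B$, the map $b\mapsto\zeta+b-\Psi(\iota_j(b))$ sends the cube into itself and so has a fixed point. Thus $\Psi(\Sigma_j)\supset\mathbb B$. For a unit vector $\theta\in\R^\ell$ and $|t|\le\frac12$ put
\[
a:=\sum_{i=1}^\ell\theta_iv_i-tv_0,\qquad\text{so that }a=v_0\,(\theta\cdot\Psi-t)\text{ on }\Sigma_j.
\]
The coefficients of $a$ are bounded uniformly in $\theta$ and $t$.

\emph{Step 2: the smooth case.} Take $\theta=1$. By Sard's theorem we can choose $t$ to be a regular value of all the $C^1$ functions $\Psi\circ\iota_j$. Then $a\circ\iota_j$ has a zero $b_j\in[-\frac32,\frac32]$ with nonzero derivative. Let $F_j:=\{\iota_j(b_j),\iota_j(b_j+r)\}$. For small $r$, the increment of $a$ over $F_j$ has modulus between $c'r$ and $C'r$, with constants $c',C'>0$. Since the feature map is Lipschitz, the increment of $u-a$ has modulus at most $C''r\norm{u-a}_{\HH_\kappa}$. This gives \eqref{eq:good} for large $C$ and $\gamma=1/C$.

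\emph{Step 3: slabs.} Let $\ell\in\{2,3\}$. By (F1) there are Borel maps $\sigma_j:\mathbb B\to\Sigma_j$ with $\Psi\circ\sigma_j=\mathrm{id}$. Define $G_j:\R^\ell\to\HH_\kappa$ by
\[
G_j(\zeta):=\frac{\kappa(\cdot,\sigma_j(\zeta))}{v_0(\sigma_j(\zeta))}\quad\text{on }\mathbb B,\qquad G_j:=0\quad\text{elsewhere}.
\]
Then $\norm{G_j}\le2$, and $\langle a,G_j(\zeta)\rangle=\theta\cdot\zeta-t$ on $\mathbb B$. For all $t\in\R$ and $r>0$ define the Bochner integrals
\[
R_j(\theta,t):=\int_{\{\theta\cdot\zeta=t\}}G_j,\qquad W_j(\theta,t,r):=\int_{-1}^1b\,R_j(\theta,t+rb)\dd b,
\]
and set $\Omega(\theta,t,r)^2:=r^{-2}\sum_j\norm{W_j(\theta,t,r)}^2$.

Now let $|t|\le\frac12$, $r\le\frac14$ and $F_j:=\{x\in\Sigma_j:|\theta\cdot\Psi(x)-t|\le r\}$. Then $|a|\le2r$ on $F_j$. Hyperplane sections of $\mathbb B$ at distance at most $\frac34$ from the origin have volume between $1$ and $\pi$. Hence
\[
\langle a,W_j\rangle\ge\tfrac23r,\qquad|\langle u,W_j\rangle|\le2\pi\max_{F_j}|u|\quad\text{for all }u\in\HH_\kappa .
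\]
If $\norm{u-a}\le1/(3\Omega)$, then $\langle u,W_j\rangle\ge r/3$, and so $\max_{F_j}|u|\ge r/(6\pi)$. Thus there is a $C$, independent of $\theta,t,r$, such that
\begin{equation}\label{eq:gamma}
(r,\gamma)\ \text{is $C$-good for}\ \gamma:=\min\{1,\,1/(3\Omega(\theta,t,r))\}.
\end{equation}

\emph{Step 4: choice of the slab.} By Plancherel's theorem for Hilbert space valued functions, $\Gamma:=\sum_j\norm{\widehat G_j}^2$ is integrable on $\R^\ell$. In polar coordinates,
\begin{equation}\label{eq:polar}
\int_{|\theta|=1}\int_\R\Gamma(\tau\theta)\,|\tau|^{\ell-1}\dd\tau\dd\theta<\infty .
\end{equation}
By Fubini's theorem, the Fourier transform of $R_j(\theta,\cdot)$ is $\tau\mapsto\widehat G_j(\tau\theta)$.

Let $\ell=3$, and fix $\theta$ for which the inner integral in \eqref{eq:polar} is finite. Then each $R_j(\theta,\cdot)$ lies in $H^1(\R;\HH_\kappa)$. After a change on a null set, which does not affect $W_j$, it is absolutely continuous and differentiable almost everywhere. Fix $t\in[-\frac12,\frac12]$ at which all $N$ functions are differentiable. Since $\int_{-1}^1b\dd b=0$, we get $\norm{W_j(\theta,t,r)}=O(r)$. So $\Omega$ stays bounded as $r\to0$, and \eqref{eq:gamma} gives (i) after enlarging $C$.

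Let $\ell=2$. The Fourier transform of $W_j(\theta,\cdot,r)$ is $\widehat G_j(\tau\theta)\int_{-1}^1be^{irb\tau}\dd b$, and the last integral has modulus at most $\min\{1,r|\tau|\}$. Therefore
\[
\int_0^\infty\!\!\int_\R\Omega^2\dd t\dd r\le\frac1{2\pi}\int_\R\Gamma(\tau\theta)\int_0^\infty\min\{r^{-2},\tau^2\}\dd r\dd\tau=\frac1\pi\int_\R\Gamma(\tau\theta)|\tau|\dd\tau .
\]
By \eqref{eq:polar} there are $\theta$ and $|t|\le\frac12$ with $\int_0^\infty\Omega^2\dd r<\infty$. This forces $\liminf_{r\to0}r\Omega^2=0$. As $r/\gamma^2\le r+9r\Omega^2$ in \eqref{eq:gamma}, part (ii) follows.
\end{proof}

We prove Theorems~\ref{thm:svm} and~\ref{thm:pair}(i) together. Choose $x_*$ with $\kappa(x_*,x_*)=\max_x\kappa(x,x)=1$, and set
\[
\bar\PP:=\PP,\quad Sf:=f\quad(m=1),\qquad\qquad\bar\PP:=\tfrac13\PP+\tfrac23\delta_{(x_*,0)},\quad Sf:=f(\cdot,x_*)\quad(m=2).
\]
For $m=1$ we have $\HH=\HH_\kappa$, and for $m=2$ we have $\HH=\HH_\kappa\otimes\HH_\kappa$. In both cases $S:\HH\to\HH_\kappa$ has norm at most $1$. Write $u_{\PP,\lambda}:=Sf_{\bar\PP,\lambda}$.

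\begin{proposition}\label{prop:step}
Assume the hypotheses of Theorem~\ref{thm:svm} or Theorem~\ref{thm:pair}(i). Let $\sum_{j=1}^Np_j\delta_{(x_j,y_j)}$ be a probability measure, let $U_j$ be open neighbourhoods of the $x_j$, and let $J\ge1$ and $\eta>0$. For every sufficiently small $\lambda>0$ there is a finitely supported probability measure
\[
\PP=(1-\eps')\sum_jp_j\,q_j\otimes\delta_{y_j}+\mathrm O
\]
such that $q_j\in\M_1(U_j)$, the measure $\mathrm O$ has mass $\eps'$ and satisfies $\int(1+\varphi(|y|))\dd\mathrm O\le\eta$, and $|u_{\PP,\lambda}|\ge J$ on the support of every $q_j$.
\end{proposition}

\begin{proof}
Take $C$ from Lemma~\ref{lem:thin}, and a $C$-good pair $(r,\gamma)$ with its function $a=\sum_ic_i\kappa(\cdot,\xi_i)$ and its sets $F_j$. Put $y_0:=\max_j|y_j|$. The constants $C_1,\dots,C_4\ge1$ below depend only on $C$, $y_0$ and $\rho$. We use parameters $\eps\ge r$, $A\ge1/r$ and $M>0$, and set
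\[
\lambda=\frac{\eps}{2A}.
\]
Let $\alpha>0$ and $-\beta<0$ be the limiting slopes of $\rho$ at $+\infty$ and $-\infty$. Define the outliers by
\[
\mathrm O:=\eps\sum_{c_i>0}\frac{c_i}\alpha\,\delta_{(\xi_i,M)}+\eps\sum_{c_i<0}\frac{|c_i|}\beta\,\delta_{(\xi_i,-M)} .
\]
Their mass is $\eps'\le C_1\eps$, and we assume $C_1\eps\le\frac12$. For $q=(q_j)\in\prod_j\M_1(F_j)$ let $\PP_q$ be the measure displayed in the proposition, and let $f:=f_{\bar\PP_q,\lambda}$. Let $\mathrm B$ be $\bar\PP_q$ with the outliers removed. Then $\bar\PP_q^m-\mathrm B^m$ is a positive measure of mass at most $2\eps'$. Steps 1 to 3 hold for every $q$.

\emph{Step 1: the outliers are not reached.} Comparing $f$ with the zero function and using $L\ge0$ gives
\[
\lambda\norm f_\HH^2\le\int L(w,0)\dd\mathrm B^m+2\eps'\norm f_\HH\le2y_0+2C_1\eps\norm f_\HH .
\]
Since $\eps A\ge1$, this implies $\norm f_\HH\le C_2A$, whatever $M$ is. We fix $M:=(C_2+1)A+y_0$. If $w$ involves exactly one outlier, then $\Delta(w)-f(z)$ has modulus at least $A$ and the sign of $\Delta(w)$. Let $h$ be as in Theorem~\ref{thm:rep}, so that $-h(w)\in\partial\rho(\Delta(w)-f(z))$. At such $w$, the number $-h(w)$ differs from $\alpha$ or $-\beta$, according to that sign, by at most $\omega(A)$. Here $\omega$ depends only on $\rho$, and $\omega(A)\to0$ as $A\to\infty$.

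\emph{Step 2: the pull of the outliers.} For $m=1$ put $g:=a$. For $m=2$, where $\alpha=\beta$, put
\[
g:=\tfrac13(a\otimes b-b\otimes a),\qquad b:=\int\kappa(\cdot,x)\dd\mathrm B(x,y).
\]
Pairs of two outliers have mass at most $\eps'^2$. Step 1 therefore gives
\begin{equation}\label{eq:pull}
-\int h\Phi\dd(\bar\PP_q^m-\mathrm B^m)=\eps g+g_1,\qquad\norm{g_1}_\HH\le2\eps'\omega(A)+(m-1)\eps'^2 .
\end{equation}
For $m=2$ we have $|b|\le1$, $b(x_*)\ge\frac23-\frac13$ and $a(x_*)=0$. So in both cases
\begin{equation}\label{eq:g}
|g(z)|\le Cr\quad\mathrm B^m\text{-almost everywhere},\qquad Sg=ca\ \text{ for some }c\in[\tfrac19,1].
\end{equation}

\emph{Step 3: the remaining data cannot resist.} By Theorem~\ref{thm:rep}, \eqref{eq:pull} and $2\lambda A=\eps$,
\[
2\lambda(f-Ag)=-\int h\Phi\dd\mathrm B^m+g_1 .
\]
The subgradient inequality and \eqref{eq:g} give, $\mathrm B^m$-almost everywhere,
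\[
h(w)\,(Ag(z)-f(z))\le L(w,Ag(z))\le2y_0+CAr\le(2y_0+C)Ar .
\]
Take the inner product of the preceding identity with $f-Ag$, and write $\delta:=\norm{f/A-g}_\HH$. We obtain $\eps A\delta^2\le(2y_0+C)Ar+A\delta\norm{g_1}_\HH$, and hence
\[
\delta\le C_3\big(\sqrt{r/\eps}+\omega(A)+(m-1)\eps\big).
\]
Now fix $\eps:=C_4r/\gamma^2$ with $C_4:=(18C_3)^2$, and suppose that
\begin{equation}\label{eq:cond}
C_1\eps\le\tfrac12,\qquad C_3\big(\omega(A)+(m-1)\eps\big)\le\frac\gamma{18},\qquad Ar\ge9CJ .
\end{equation}
Then $\delta\le\gamma/9$, so $\norm{Sf/(cA)-a}_{\HH_\kappa}\le\gamma$ by \eqref{eq:g}. Now \eqref{eq:good} yields
\begin{equation}\label{eq:max}
\max_{F_j}|u_{\PP_q,\lambda}|\ge cAr/C\ge J\qquad\text{for all $j$ and all $q$.}
\end{equation}

\emph{Step 4: placing the inputs where the error is largest.} Assign to $q$ the set of all $\tilde q\in\prod_j\M_1(F_j)$ such that each $\tilde q_j$ is concentrated on the maximizers of $|u_{\PP_q,\lambda}|$ over $F_j$. These sets are nonempty and convex. The correspondence has a closed graph by Lemma~\ref{lem:basic}(ii). Kakutani's theorem gives a fixed point $q$. By \eqref{eq:max}, $|u_{\PP_q,\lambda}|\ge J$ on the support of each $q_j$.

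\emph{Step 5: the parameters.} Suppose that $d\ge3$ or $\kappa$ is smooth. Take $\gamma=1/C$ and $A=9CJ/r$. Then $\lambda=\eps/(2A)$ is a constant multiple of $r^2$, so every small $\lambda$ arises from some $r\le1/C$. As $\lambda\to0$ we have $\eps\to0$ and $A\to\infty$, so \eqref{eq:cond} eventually holds. Moreover $M\to\infty$, and $\eps'M$ stays bounded because $\eps A$ is constant. Consequently
\[
\int(1+\varphi(|y|))\dd\mathrm O=\eps'M\cdot\frac{1+\varphi(M)}M\longrightarrow0 .
\]
In the remaining case $d=2$, $m=1$ and $\varphi=0$. By Lemma~\ref{lem:thin}(ii) we can fix a good pair with $C_1\eps\le\min\{\eta,\frac12\}$. Put $A=\eps/(2\lambda)$. Then \eqref{eq:cond} holds for all small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:svm} and~\ref{thm:pair}(i)]
For $J\in\N$ define
\begin{align*}
\mathcal O_J&:=\big\{\PP\in\M_\varphi:\PP_X(|u_{\PP,\lambda_n}|>J)>1-\tfrac1J\text{ for some }n\ge J\big\},\\
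\mathcal N_J&:=\big\{\PP\in\M_\varphi:\PP_X(\{x_*\})<\tfrac1J\text{ and }\E_\PP\min\{1,|Y-g(X)|\}<\tfrac1J\text{ for some }g\in C(\X)\big\}.
\end{align*}
Both sets are open, by the portmanteau theorem and, for $\mathcal O_J$, Lemma~\ref{lem:basic}(ii). The set $\mathcal N_J$ is dense, as it contains all finitely supported measures whose inputs are distinct and different from $x_*$.

To see that $\mathcal O_J$ is dense, fix a neighbourhood of a finitely supported measure $\sum_jp_j\delta_{(x_j,y_j)}$. If the $U_j$ and $\eta<1/J$ are small enough, the neighbourhood contains every measure of the form described in Proposition~\ref{prop:step}. Apply the proposition with $J+1$ in place of $J$ and with $\lambda=\lambda_n$ for a large $n$. This gives an element of $\mathcal O_J$ in the neighbourhood.

Let $\PP$ belong to the residual set $\bigcap_J(\mathcal O_J\cap\mathcal N_J)$. Then $Y$ is a limit in probability of functions of $X$, so $\PP$ is noise-free. Also $\PP_X(\{x_*\})=0$, and $|u_{\PP,\lambda_n}|\to\infty$ in $\PP_X$-probability along a subsequence. For $m=1$, Lemma~\ref{lem:basic}(i) now gives Theorem~\ref{thm:svm}.

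For $m=2$, the measure $\bar\PP\in\M_\varphi$ is noise-free as well. By Lemma~\ref{lem:basic}(i), the estimator at $\bar\PP$ diverges on $(\X\setminus\{x_*\})\times\{x_*\}$, a set of probability $2/9$. Without noise, the excess conditional risk equals $\rho(\Delta-f_n(Z))$, so divergence excludes consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}(ii)]
Let $\X_0:=[0,\frac14]^d$, $x^\circ:=(1,\dots,1)$ and $\kappa(x,\tilde x):=k((x,x^\circ),(\tilde x,x^\circ))$ for $x,\tilde x\in\X_0$. The RKHS of $\kappa$ consists of the restrictions $f(\cdot,x^\circ)|_{\X_0}$ of the functions $f\in\HH$, with the quotient norm. So $\kappa$ is continuous and admissible, and it is smooth if $k$ is.

For $\PP_1\in\M_1(\X_0\times\Y)$ put $\PP:=\frac12\PP_1+\frac12\delta_{(x^\circ,0)}$. The regularized risk of $f$ at $\PP$ equals
\[
\frac14\int\big(\rho(y-f(x,x^\circ))-\rho(y)\big)\dd\PP_1(x,y)+\lambda\norm f_\HH^2 .
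\]
Hence $f_{\PP,\lambda}(\cdot,x^\circ)|_{\X_0}$ is the SVM for $\PP_1$ with kernel $\kappa$ and parameter $4\lambda$. Choose $\PP_1$ by Theorem~\ref{thm:svm}, applied on the cube $\X_0$ with the sequence $(4\lambda_n)$. Lemma~\ref{lem:basic}(i), used for both problems, transfers the divergence to $\X_0\times\{x^\circ\}$. This set has probability $1/4$ and agrees with $\{x_1<\frac12<x_1'\}$ up to a null set.
\end{proof}

We turn to the positive results. For $p\in[0,1]$ let
\[
T_p(t):=t\,(1+t^2)^{(p-1)/2},\qquad\text{so that}\quad T_p'(t)=(1+pt^2)(1+t^2)^{(p-3)/2}\in(0,1].
\]
This function is odd and satisfies $|T_p(t)|\le\min\{|t|,|t|^p\}\le\sqrt2\,|T_p(t)|$.

\begin{lemma}\label{lem:crit}
Let $p\in[0,1]$, and let $k(z,\tilde z)=K(e(z),e(\tilde z))$ be admissible, where $K$ is a kernel on some set and $e$ maps $\X^m$ into that set. Assume that the RKHS $\HH_K$ of $K$ satisfies
\begin{equation}\label{eq:acc}
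T_p\circ u\in\HH_K\quad\text{and}\quad\langle u,T_p\circ u\rangle_{\HH_K}\ge0\qquad\text{for all }u\in\HH_K .
\end{equation}
Then the estimator is consistent at every $\PP$ that has a Bayes function with $\E|T_p(f^*(Z))|<\infty$.
\end{lemma}

\begin{proof}
Write $T=T_p$, $\mu=\PP_X^m$ and $f=f_{\PP,\lambda}$. With $h$ from Theorem~\ref{thm:rep} let $\psi(z):=\int h(w)\,\PP^m(\mathrm dw\,|\,z)$. Then $|\psi|\le1$, and $\psi(z)$ is a subgradient of $\mathcal C(z,\cdot)$ at $f(z)$. In particular $\psi\cdot(f-f^*)\ge0$ almost everywhere.

Fix $\delta>0$. Truncate $f^*$ and use denseness in $L_1(\mu)$. Since $\min\{|t|,|t|^p\}$ is subadditive, this yields a finite sum $g=\sum_ic_ik(\cdot,z_i)$ with $\int|T(f^*-g)|\dd\mu\le\delta$.

The map $k(\cdot,z)\mapsto K(\cdot,e(z))$ extends to a linear isometry $I:\HH\to\HH_K$ with $(Iv)\circ e=v$ for all $v\in\HH$. Put $u:=I(f-g)$. By Theorem~\ref{thm:rep} and \eqref{eq:acc},
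\[
\int\psi\,T(f-g)\dd\mu=-2\lambda\langle If,T\circ u\rangle\le-2\lambda\langle Ig,T\circ u\rangle=-2\lambda\sum_ic_i\,T(f(z_i)-g(z_i)).
\]
As $\norm f_\infty\le1/(2\lambda)$, the right side is $O(\lambda^{1-p})$. For $p=1$ we use instead that the left side equals $-2\lambda\langle f,f-g\rangle_\HH\le\lambda\norm g_\HH^2/2$. In both cases the left side has upper limit at most $0$ as $\lambda\to0$.

The integrand is negative only where $f$ lies between $f^*$ and $g$, and there its modulus is at most $|T(f^*-g)|$. Hence $\limsup_{\lambda\to0}\int|\psi|\,|T(f-g)|\dd\mu\le2\delta$, and so
\[
\limsup_{\lambda\to0}\int|\psi|\min\{1,|f-f^*|\}\dd\mu\le3\sqrt2\,\delta .
\]
Since $\delta$ was arbitrary, this integral tends to $0$.

For fixed $z$ and $\eta>0$, the set $\{t:\mathcal C(z,t)-\mathcal C(z,f^*(z))\ge\eta\}$ consists of at most two half-lines. On them, $|t-f^*(z)|$ and the moduli of all subgradients are bounded away from $0$. Passing to almost everywhere convergent subsequences, we conclude that $\mathcal C(z,f_{\PP,\lambda}(z))-\mathcal C(z,f^*(z))\to0$ in $\mu$-probability. As $\mathcal C(z,\cdot)$ is $1$-Lipschitz, Lemma~\ref{lem:basic}(i) completes the proof.
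\end{proof}

For Sobolev norms of order $s\le1$, inequalities like \eqref{eq:acc} are classical and are associated with Stroock and Varopoulos; see Cialdea and Maz'ya (2021) for a survey of such dissipativity properties. A bounded kernel in the plane needs $s>1$, where truncation can increase the norm (Musina and Nazarov 2017). We therefore use a perturbation argument. It relies on a fractional analogue of an inequality of Lions and Villani (1995), the pointwise estimate of Hedberg (1972), and Hardy's inequality on the intervals between zeros, in the spirit of Bourdaud and Meyer (1991).

\begin{lemma}\label{lem:sob}
For every $p\in(0,1)$ there is an $s(p)\in(1,\frac54]$ such that
\[
\int_{\R^2}|\xi|^{2s}\,\widehat u\;\overline{\widehat{T_p\circ u}}\dd\xi\ge0\qquad\text{for all }1<s\le s(p)\text{ and all real }u\in H^s(\R^2).
\]
\end{lemma}

\begin{proof}
Write $T=T_p$ and $s=1+\nu$ with $0<\nu\le\frac14$. In this proof $C$ denotes absolute constants and $C_p$ denotes constants that depend only on $p$. None of them depends on $\nu$.

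If $u_l\to u$ in $H^s(\R^2)$, then $T\circ u_l\to T\circ u$ in $L_2$, and hence weakly in $H^s$ by (F3). So we may assume $u\in C_c^\infty(\R^2)$. The symbol $|\xi|^{2s}$ is a positive multiple of $\int_{|\theta|=1}|\theta\cdot\xi|^{2s}\dd\theta$. By Plancherel's theorem in the direction orthogonal to $\theta$, it suffices to treat the restrictions of $u$ to lines. We thus have to show that $\mathcal E(u,T\circ u)\ge0$ for $u\in C_c^\infty(\R)$, where
\[
\mathcal E(u,v):=\frac1{2\pi}\int_\R|\xi|^{2s}\,\widehat u\,\overline{\widehat v}\dd\xi=c_\nu\int_0^\infty\Big(h^2\!\int u'v'\dd x-\int\Delta_hu\,\Delta_hv\dd x\Big)\frac{\mathrm dh}{h^{1+2s}} .
\]
Here $\Delta_hu:=u(\cdot+h)-u$. The second equality follows from Plancherel's theorem and scaling, with
\[
\frac1{c_\nu}=\int_0^\infty\frac{h^2-2+2\cos h}{h^{1+2s}}\dd h\ge\frac12\int_3^\infty h^{-1-2\nu}\dd h\ge\frac1{7\nu}.
\]

\emph{Step 1: a change of the unknown.} Let $V(t):=\int_0^t\sqrt{T'}$ and $v:=V\circ u\in C_c^\infty(\R)$. Then $u'\,(T\circ u)'=v'^2$, so
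\[
\mathcal E(u,T\circ u)=\mathcal E(v,v)-c_\nu\int_0^\infty\!\!\int D(u(x),u(x+h))\dd x\,\frac{\mathrm dh}{h^{1+2s}},
\]
where
\[
D(a,b):=(a-b)(T(a)-T(b))-(V(a)-V(b))^2=\frac12\int_b^a\!\!\int_b^a(V'(t)-V'(\tilde t))^2\dd t\dd\tilde t .
\]
Let $|b|\le|a|$, $a\ne0$ and $R:=1+|a|$. We claim that $D(a,b)\le C_p|a-b|^4R^{p-3}$. If $|a-b|\le R/2$, this follows from the double integral and $|V''(t)|\le C_p(1+|t|)^{(p-3)/2}$. Otherwise $D(a,b)\le4R^{1+p}\le64|a-b|^4R^{p-3}$.

Moreover $|V(a)-V(b)|\ge\sqrt p\,|a-b|R^{(p-1)/2}$ and $|V(a)|\le C_pR^{(p+1)/2}$. Hence $D(a,b)\le C_p(V(a)-V(b))^4/V(a)^2$. Since $V$ is odd and increasing, we obtain
\begin{equation}\label{eq:pert}
\mathcal E(u,T\circ u)\ge\mathcal E(v,v)-7\nu C_p\int_{\{v\ne0\}}Q(x)\dd x,\qquad Q(x):=\int_{\{y:\,|v(y)|\le|v(x)|\}}\frac{(v(x)-v(y))^4}{v(x)^2\,|x-y|^{1+2s}}\dd y .
\end{equation}
It remains to show that $\int_{\{v\neq0\}}Q\le C\,\mathcal E(v,v)$.

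\emph{Step 2: a Taylor bound.} Put
\[
N(x):=\sup_{h\ne0}\frac{|v(x+h)-v(x)-hv'(x)|}{|h|^s}.
\]
Define $g$ by $\widehat g=|\xi|^\nu\,\widehat{v'}$. It is bounded and continuous, and $\norm g_2^2=\mathcal E(v,v)$. The Riesz potential formula gives $v'=\gamma_\nu|\cdot|^{\nu-1}*g$ with $\gamma_\nu=(2\Gamma(\nu)\cos(\pi\nu/2))^{-1}\le\nu$. With $l:=|x-y|$ we get
\begin{align*}
|v'(x)-v'(y)|&\le\nu\!\!\int\limits_{|t-x|\le2l}\!\!\frac{|g(t)|\dd t}{|x-t|^{1-\nu}}+\nu\!\!\int\limits_{|t-y|\le3l}\!\!\frac{|g(t)|\dd t}{|y-t|^{1-\nu}}+4\nu l\!\!\int\limits_{|t-x|>2l}\!\!\frac{|g(t)|\dd t}{|x-t|^{2-\nu}}\\
&\le Cl^\nu\big(\mathsf Mg(x)+\mathsf Mg(y)\big).
\end{align*}
The last step is (F2), and the factor $\nu$ cancels the factor $1/\nu$ from integrating $|t|^{\nu-1}$. Integration over $y$ between $x$ and $x+h$ gives $N\le C(\mathsf Mg+\mathsf M\mathsf Mg)$. Therefore
\begin{equation}\label{eq:N}
\norm N_2^2\le C\,\mathcal E(v,v).
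\end{equation}

\emph{Step 3: the zeros of $v$.} Consider a component of $\{v\ne0\}$, say $(0,b)$. On it $|v(x)-xv'(x)|\le N(x)x^s$, that is, $|(v(x)/x)'|\le N(x)x^{s-2}$. As $v(b)=0$,
\[
\frac{|v(x)|}{x^s}\le x^{1-s}\int_x^bN(t)t^{s-2}\dd t=\int_1^\infty(N\mathbf 1_{(0,b)})(x\tau)\,\tau^{s-2}\dd\tau .
\]
By Minkowski's inequality, the right side has $L_2(0,b)$-norm at most $(\frac32-s)^{-1}\norm N_{L_2(0,b)}\le4\norm N_{L_2(0,b)}$. The other endpoint is treated in the same way. Let $\delta(x)$ be the distance from $x$ to $\{v=0\}$, and put $\tilde N:=N+|v|\delta^{-s}$ on $\{v\ne0\}$. Summing over the components gives
\begin{equation}\label{eq:Nt}
\norm{\tilde N}_{L_2(\{v\ne0\})}\le9\norm N_2 .
\end{equation}

\emph{Step 4: the bound for $Q$.} Fix $x$ with $v(x)\ne0$, and define $l$ by $\tilde N(x)l^s=|v(x)|$. Then $l\le\delta(x)$, so $v$ does not change sign on $[x-l,x+l]$. The Taylor bound at the two endpoints gives $|v'(x)|\,l\le|v(x)|+N(x)l^s\le2|v(x)|$. Consequently $|v(x+h)-v(x)|\le3|v(x)||h|/l$ for $|h|\le l$. For $|x-y|>l$ we use that $|v(x)-v(y)|\le2|v(x)|$ on the domain of integration. Thus
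\[
Q(x)\le2v(x)^2\Big(81\,l^{-4}\int_0^lh^{3-2s}\dd h+16\int_l^\infty h^{-1-2s}\dd h\Big)\le124\,v(x)^2l^{-2s}=124\,\tilde N(x)^2 .
\]
By \eqref{eq:N} and \eqref{eq:Nt}, $\int_{\{v\ne0\}}Q\le C\,\mathcal E(v,v)$. So the right side of the inequality in \eqref{eq:pert} is nonnegative once $\nu$ is small in terms of $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We check the hypotheses of Lemma~\ref{lem:crit}.

(i) Take $p=1$, $K=k$ and $e=\mathrm{id}$. Condition \eqref{eq:acc} holds because $T_1$ is the identity.

(ii) Let $K$ be $k_s$ on all of $\R^2$, and let $e$ be the inclusion. Since $s>1$, $K$ is bounded and continuous. Its RKHS is $H^s(\R^2)$, with inner product a positive multiple of $\int(1+|\xi|^{2s})\widehat u\,\overline{\widehat v}\dd\xi$. This space is separable and contains $C_c^\infty(\R^2)$, so $k_s$ is admissible. Condition \eqref{eq:acc} follows from (F3), Lemma~\ref{lem:sob} and $tT_p(t)\ge0$.

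(iii) Take $p=0$ and $K(t,\tilde t)=\exp(-|t-\tilde t|)$ on $\R$. Its RKHS is $H^1(\R)$ with inner product $\frac12\int(uv+u'v')$. Therefore $T_0\circ u\in\HH_K$ and
\[
\langle u,T_0\circ u\rangle=\frac12\int\big(u\,T_0(u)+T_0'(u)\,u'^2\big)\ge0 .
\]
A Borel injection between Polish spaces is a Borel isomorphism onto its image, and $H^1(\R)$ is dense in $L_1$ of every probability measure on $\R$. Hence $k$ is admissible. Since $T_0$ is bounded, the moment condition of Lemma~\ref{lem:crit} is void.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The existence statements follow from Theorem~\ref{thm:pos} and Lemma~\ref{lem:bayes}. For non-existence, apply Theorems~\ref{thm:svm} and~\ref{thm:pair}(ii), with $\varphi(t)=t^p$ if $d\ge3$ and $0<p<1$, and with $\varphi=0$ if $d\ge2$ and $p=0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

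Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer.

Bourdaud, G. and Meyer, Y. (1991). Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.}, 97, 351--360.

Brezis, H. and Strauss, W. A. (1973). Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan}, 25, 565--590.

Cand\`es, E. J. (1999). Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6, 197--218.

Christmann, A. and Steinwart, I. (2007). Consistency and robustness of kernel-based regression in convex risk minimization. \emph{Bernoulli}, 13, 799--819.

Christmann, A. and Steinwart, I. (2008). Consistency of kernel-based quantile regression. \emph{Appl. Stoch. Models Bus. Ind.}, 24, 171--183.

Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Stat. Interface}, 2, 311--327.

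Christmann, A. and Zhou, D.-X. (2016). On the robustness of regularized pairwise learning methods based on kernels. \emph{J. Complexity}, 37, 1--33.

Cialdea, A. and Maz'ya, V. (2021). A survey of functional and $L^p$ dissipativity theory. arXiv:2111.02292.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. \emph{J. Amer. Statist. Assoc.}, 87, 143--148.

Gensler, P. and Christmann, A. (2020). On the robustness of kernel-based pairwise learning. arXiv preprint, October 2020.

Hable, R. and Christmann, A. (2011). On qualitative robustness of support vector machines. \emph{J. Multivariate Anal.}, 102, 993--1007.

Hedberg, L. I. (1972). On certain convolution inequalities. \emph{Proc. Amer. Math. Soc.}, 36, 505--510.

K\"ohler, H. (2024). On the connection between $L_p$- and risk consistency and its implications on regularized kernel methods. \emph{J. Mach. Learn. Res.}, 25, 1--33.

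Leroux, B., Dombry, C. and Sabourin, A. (2026). Out-of-distribution generalization of quantile regression with heavy tailed inputs: an SVM approach. arXiv:2606.00265.

Lions, P.-L. and Villani, C. (1995). R\'egularit\'e optimale de racines carr\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I}, 321, 1537--1541.

Musina, R. and Nazarov, A. I. (2017). A note on truncations in fractional Sobolev spaces. arXiv:1701.04425.

Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.

Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 595--645.

Th\'er\'ezien, R., Cl\'emen\c{c}on, S., Girard, F. and El-Abdouni, H. (2026). On pairwise quantile regression -- statistical guarantees and applications. arXiv:2607.04431.

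\endgroup
\end{document}
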